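# Undecidability of Simultaneous Residual Centering for Mixed-Integer Recourse with Affine Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex approximation of a mixed-integer recourse function obeys a defect-free mixed-derivative error bound on a box exactly when its residual has zero slice averages in the selected directions. For one direction, Kryeziu reduced the existence of such an approximation to convexity of one slice average. We determine how far this criterion extends for rational models with binary and continuous recourse whose right-hand side is affine in a $d$-dimensional random vector, with deterministic rows allowed. For $d=2$ it extends to both directions. For $d\ge3$ and any two or more directions, existence is undecidable. This holds for one fixed model, with a scalar first-stage decision as the only input, although every slice average of that model is convex. The result follows from two-sided bounds on the least attainable defect: the defect is exponentially small in the input and running time of a prescribed register machine, and it is zero exactly when the machine does not halt. Conversely, for continuous value functions, a positive least defect can always be confirmed in finite time.

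## 1 Introduction

In a two-stage stochastic mixed-integer program, a decision $x$ is chosen to minimize $c^\top x+\mathbb E_f[v^{\rm INT}(x,\omega)]$, where

$$
v^{\rm INT}(x,\omega)=\min_y\left\{q^\top y:\ Wy\ge h+H\omega-Tx,\ \ y\in\{0,1\}^{n_2}\times\mathbb R_+^{n_3}\right\}
\tag{1}
$$

and $\omega$ has density $f$ on a box $S\subset\mathbb R^d$. By a *model* we mean (1) with rational data and finite values. The number of rows may exceed $d$, and rows may be deterministic. We write $v_x=v^{\rm INT}(x,\cdot)$.

Replacing $v_x$ by a convex function $g$ changes the objective by $\mathbb E_f[\varphi]$, where $\varphi=g-v_x$. Kryeziu [4, Theorem 2.15] proves that, for bounded $\varphi$, smooth $f$ and every nonempty set $I$ of coordinate directions,

$$
|\mathbb E_f[\varphi]|\le 2^{-|I|}\Lambda^I_{\rm mix}(\varphi-\mathcal R_I\varphi)\int_S|\partial_If|+\|\mathcal R_I\varphi\|_\infty .
\tag{2}
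$$

Here $\partial_I=\prod_{i\in I}\partial_i$, and $\Lambda^I_{\rm mix}$ is the essential supremum of the $L^1$ norms on $I$-slices. The *defect* $\mathcal R_I\varphi$ vanishes exactly when $\varphi$ has mean zero on almost every line in each direction of $I$.

For product densities, the integral in (2) is the product of the selected marginal variations. Using several directions can therefore give a much smaller bound, provided that the defect can be removed. This paper asks whether one can recognize the models in which it can.

### From one direction to several

Total variation bounds for particular convex approximations are established in [7, 8], and two-dimensional Vitali bounds in [5]. The question of which residuals a convex approximation can produce is raised in [4]. Proposition 3.1 there answers it for one direction: centering is possible if and only if the corresponding slice average of $v_x$ agrees almost everywhere with a function that is finite and convex on a neighborhood of the box. The obstruction given in [4, Proposition 3.2] is a failure of this one-direction test. We know of no earlier criterion or obstruction involving two directions jointly.

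It is natural to look for further compatibility conditions that complete the test. We show that in the plane none are needed, and that from dimension three on no algorithmically checkable conditions suffice.

### Rigidity and functional equations

If one slice average of a convex function is affine along a segment, then its first moment in the averaged variable is constant along that segment. We arrange such segments into curves, so that the moment becomes an unknown function of one variable. A second slice average then imposes a linear functional equation on this unknown, and the equation simulates a register machine.

Several ingredients have precedents. An exact, smooth form of the rigidity step appears in the additive faithfulness theorem of Xu, Chen and Lafferty [12, Theorem 3.1]. We need a quantitative form without smoothness. Coding registers by prime exponents follows Minsky [6] and Conway [2]. Turning an arithmetic iteration into linear functional equations follows the treatment of the Collatz map by Berg and Meinardus [1]. Related impossibility results concern marginals of translation-invariant lattice distributions [11] and volume polynomials, where halting is encoded through Minkowski summands [3]. Neither treats slice averages of convex functions.

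### Contributions

- For $d=2$, the least two-direction defect is the sum of the least one-direction defects (Proposition 2.2).
- For every $d\ge3$ and every register machine, we construct a model with convex slice averages whose least joint defect is bounded above and below in terms of the running time (Theorem 3.1).
- For models (1), exact centering on $I$ is decidable if and only if $|I|=1$ or $d\le2$. The same holds for the existence of a convex approximation with a defect-free mixed-derivative bound (Corollaries 3.2 and 3.3).
- For continuous value functions, positivity of the least joint defect is semidecidable, so this problem is exactly as hard as the halting problem (Corollary 3.4).

Section 2 introduces the least defect and proves the rigidity estimate. Section 3 states the main theorem and derives its consequences. Sections 4 and 5 construct the functional equation and the model. The appendices contain a convexification lemma and the algorithms.

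## 2 Problem setup and least defects

### 2.1 Coordinate averages and centerability

Let $\Pi_i\varphi$ be the average of $\varphi$ over the $i$th coordinate of $S$, regarded as a function on $S$. The $\Pi_i$ are commuting projections and contractions of $L^\infty(S)$. For $\emptyset\ne I\subseteq[d]=\{1,\dots,d\}$, put

$$
\mathcal R_I={\rm Id}-\prod_{i\in I}({\rm Id}-\Pi_i),\qquad \mu_I(\varphi)=\max_{i\in I}\|\Pi_i\varphi\|_\infty .
$$

The identity $\Pi_i\mathcal R_I=\Pi_i$ for $i\in I$ and expansion of the product give

$$
\mu_I(\varphi)\le\|\mathcal R_I\varphi\|_\infty\le(2^{|I|}-1)\,\mu_I(\varphi).
\tag{3}
$$

Let $\mathcal C(S)$ be the set of Lipschitz convex functions on $S$. Each extends to a convex function on $\mathbb R^d$ with the same Lipschitz constant. Thus $\mathcal C(S)$ consists of the restrictions of finite convex functions on neighborhoods of $S$, which is the class used in [4, Section 3].

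**Definition 2.1 (Least defect).** For $v\in L^\infty(S)$, set

$$
\delta_I(v)=\inf_{g\in\mathcal C(S)}\|\mathcal R_I(g-v)\|_\infty .
$$

We call $v$ *centerable on $I$* if $\mu_I(g-v)=0$ for some $g\in\mathcal C(S)$.

Both notions are invariant under translating and rescaling the coordinates. The criterion of [4] says that $v$ is centerable on $\{i\}$ exactly when $\Pi_iv$ agrees almost everywhere with a member of $\mathcal C(S)$.

Throughout, *piecewise affine* means continuous, and affine with rational coefficients on each cell of a finite arrangement of rational hyperplanes. This class is closed under rational linear combinations, maxima, minima and composition. We write ${\rm osc}$ for essential supremum minus essential infimum, and $\langle a\rangle$ for the distance from $a$ to $\mathbb Z$. We also use the tent function

$$
\vartheta(a)=4\langle a\rangle-1 .
$$

If $a$ is uniform on an interval of length one, then $\vartheta(a)$ is uniform on $[-1,1]$.

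### 2.2 The planar case

**Proposition 2.2 (Additivity in the plane).** *Let $d=2$ and $v\in L^\infty(S)$. Then*

$$
\delta_{\{1,2\}}(v)=\delta_{\{1\}}(v)+\delta_{\{2\}}(v).
$$

*Moreover, $v$ is centerable on $\{1,2\}$ if and only if it is centerable on $\{1\}$ and on $\{2\}$.*

*Proof.* Let $\varphi=g-v$ with $g\in\mathcal C(S)$. Up to a constant, $\mathcal R_{\{1,2\}}\varphi$ equals $\Pi_1\varphi+\Pi_2\varphi$. These two terms depend on different variables, so their oscillations add. Since constants may be added to $g$, we have ${\rm osc}\,\Pi_i\varphi\ge2\delta_{\{i\}}(v)$. This proves the inequality $\ge$.

Given $g_1,g_2\in\mathcal C(S)$, the function $g=\Pi_1g_1+\Pi_2g_2-\Pi_1\Pi_2v$ belongs to $\mathcal C(S)$ and satisfies

$$
\mathcal R_{\{1,2\}}(g-v)=\Pi_1(g_1-v)+\Pi_2(g_2-v).
$$

This gives the reverse inequality and the centerability statement. ∎

For the ceiling example $\lceil\omega_1\rceil+\lceil\omega_2\rceil$ on $[0,2]^2$ in [4], each one-direction defect is $1/2$. Its least joint defect is therefore exactly $1$.

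### 2.3 Rigidity along flat segments

We first show that two slice averages control the size of a convex function.

**Lemma 2.3 (Control by two averages).** *Let $g$ be continuous and convex on a rectangle, with $|\Pi_1g|,|\Pi_2g|\le A$. Then $g\ge-11A$ and $\Pi_1|g|,\Pi_2|g|\le23A$.*

*Proof.* Rescale to $[-1,1]^2$. Jensen's inequality gives $g\le A$ on both axes. The function $A-g(0,\cdot)$ is concave and nonnegative with mean at most $2A$, so its value at $0$ is at most $4A$. Hence $g(0,0)\ge-3A$.

Comparison with the points $(\pm1,0)$ and $(0,\pm1)$ bounds both components of a subgradient at the origin by $4A$ in absolute value. Thus $g\ge-11A$. The last assertion follows from $|g|\le g+22A$. ∎

In dimension three we write $\omega=(s,t,z)$ and let $t$ range over $[-1,1]$.

**Lemma 2.4 (Rigidity of the first moment).** *Let $g\in\mathcal C(S)$ satisfy $|\Pi_1g|,|\Pi_2g|\le A$, and put $J=\Pi_2(tg)$. For points $P,P'$ of the $(s,z)$-rectangle, let*

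$$
\Delta=\Pi_2g(P)+\Pi_2g(P')-2\,\Pi_2g\left(\tfrac{P+P'}2\right).
$$

*Then $|J(P)-J(P')|\le24\sqrt{A\Delta}$.*

*Proof.* Write $g(P;t)=g(s,t,z)$ for $P=(s,z)$. For $|\eta|\le1/2$, the map $\phi_\eta(t)=t+\eta(1-t^2)/2$ is an increasing diffeomorphism of $[-1,1]$. Convexity gives

$$
g(P;\phi_\eta(t))+g(P';\phi_{-\eta}(t))\ge2g\left(\tfrac{P+P'}2;t\right).
\tag{4}
$$

Under the substitution $u=\phi_\eta(t)$ we have $dt/du=(1-\eta t)^{-1}$, and

$$
\left|(1-\eta t)^{-1}-1-\eta u\right|\le2\eta^2+|\eta|\,|t-u|\le3\eta^2 .
$$

By Lemma 2.3, applied at fixed $z$, the mean of $g(P;\phi_\eta(\cdot))$ is therefore within $69A\eta^2$ of $\Pi_2g(P)+\eta J(P)$. Averaging (4) and using both signs of $\eta$ yields

$$
|\eta|\,|J(P)-J(P')|\le\Delta+138A\eta^2 .
$$

If $\Delta=0$, divide by $|\eta|$ and let $\eta\to0$. Otherwise take $|\eta|=\sqrt{\Delta/A}/12$, which is permitted because $\Delta\le4A$. ∎

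The lemma already shows that Proposition 2.2 fails in dimension three.

**Example 2.5 (Two incompatible convex averages).** On $[-1,1]^3$, let

$$
v=|s-z|+|t-z|-\left|\vartheta\left(\tfrac{s+t}2\right)-z\right| .
$$

Then $\Pi_1v=|t-z|$ and $\Pi_2v=|s-z|$ are convex. Suppose that $g\in\mathcal C(S)$ has both averages. By Lemma 2.4, $J$ is constant on each of the closed triangles $s\le z$ and $s\ge z$, and hence on the square. However, $\Pi_1J=\frac12\int_{-1}^1t|t-z|\,dt$ equals $\mp1/3$ at $z=\pm1$. So $v$ is not centerable on $\{1,2\}$.

## 3 Simultaneous centering and the undecidability obstruction

A *register machine* has states $1,\dots,N$, where $N\ge2$, and registers labeled by a finite set $\mathbb P$ of primes containing $2$. Register contents $(a_p)$ are recorded as the integer $M=\prod_pp^{a_p}$. Each state $i<N$ carries one instruction, with its own $p,j,j'$, of one of two types:

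- an *increment*, which sends $(i,M)$ to $(j,pM)$;
- a *test*, which sends $(i,M)$ to $(j,M/p)$ if $p\mid M$, and to $(j',M)$ otherwise.

On input $n\ge0$, the run $(i_k,M_k)$ starts from $(i_0,M_0)=(1,2^n)$. The running time $\tau(n)\in\{1,2,\dots,\infty\}$ is the first $k$ with $i_k=N$. We use the classical theorem that every recursively enumerable set of nonnegative integers equals $\{n:\tau(n)<\infty\}$ for some register machine [6, 9].

**Theorem 3.1 (The least defect records the running time).** *Fix $d\ge3$ and a register machine. There are a constant $C>1$ and a model (1), with $x\in[0,1]$, $S=[0,1]^d$ and a continuous value function, such that:*

1. *For every $x\in[0,1]$ and $i\in[d]$, the average $\Pi_iv_x$ is convex and $v_x$ is centerable on $\{i\}$.*
2. *If $\tau(n)=\infty$, then $v_{2^{-n}}$ is centerable on $[d]$.*
3. *If $\tau(n)<\infty$ and $\{1,2\}\subseteq I\subseteq[d]$, then*

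$$
C^{-(n+\tau(n))}\le\delta_I(v_{2^{-n}})\le C\,2^{-(n+\tau(n))}.
$$

The proof occupies Sections 4 and 5. We first draw the consequences.

**Corollary 3.2 (Decidability dichotomy).** *Fix $d$ and a nonempty $I\subseteq[d]$. Given a model (1), a rational box and a rational $x$, centerability of $v_x$ on $I$ is decidable if $|I|=1$ or $d\le2$. In every other case there is one model for which:*

1. *neither centerability of $v_{2^{-n}}$ on $I$ nor the equality $\delta_I(v_{2^{-n}})=0$ can be decided from $n$;*
2. *no computable sequence of positive rationals $\epsilon_n$ satisfies $\delta_I(v_{2^{-n}})\ge\epsilon_n$ whenever this defect is nonzero.*

*Proof.* The decidable cases follow from Propositions B.1 and 2.2. Otherwise, relabel coordinates so that $\{1,2\}\subseteq I$, and apply Theorem 3.1 to a machine with an undecidable halting set. Both properties in part 1 are equivalent to $\tau(n)=\infty$. A sequence as in part 2 would bound every finite $\tau(n)$ by $\log_2(C/\epsilon_n)$, and so would decide halting. ∎

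**Corollary 3.3 (Defect-free mixed-derivative and Vitali bounds).** *With the same input, consider whether there are $g\in\mathcal C(S)$ and $\Gamma<\infty$ such that*

$$
|\mathbb E_f[g-v_x]|\le\Gamma\int_S|\partial_If|\qquad\text{for every smooth density } f \text{ on } S.
$$

*This is decidable if and only if $|I|=1$ or $d\le2$. In particular, the Vitali case $I=[d]$ is undecidable for every $d\ge3$.*

*Proof.* By (2), centerability implies such a bound. Conversely, let $i\in I$. The right-hand side vanishes for all smooth densities independent of $\omega_i$, which forces $\Pi_i(g-v_x)=0$. Now apply Corollary 3.2. ∎

**Corollary 3.4 (Exact degree of the obstruction).** *Let $d\ge3$ and $|I|\ge2$. The sets $\{n:\delta_I(v_{2^{-n}})>0\}$ arising from models with continuous value functions on $[0,1]\times[0,1]^d$ are exactly the recursively enumerable sets.*

*Proof.* Theorem 3.1 produces every recursively enumerable set, and Proposition B.2 gives the converse. ∎

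**Remark 3.5 (Scope).** As in [4, Section 3], convexity is required in $\omega$ at fixed $x$. The results concern exact centering and assert no hardness at a fixed positive tolerance. The construction uses the affine right-hand side in (1). The criterion of [4] applies to arbitrary integrable functions, and the numerical model there also has more rows than random parameters. We do not settle the subclass $h=0$, $H={\rm Id}$ displayed in the introduction of [4].

## 4 Register machines and a one-dimensional averaging equation

Fix a register machine. Constants denoted by $C$ may change from line to line and depend only on the machine and $d$. Put

$$
\bar p=\prod_{p\in\mathbb P}p,\qquad \lambda=\frac1{2\bar p^{\,3}}\le\frac1{16},\qquad\kappa=\frac1{14\bar p},
$$

with the convention $\lambda^\infty=0$.

### 4.1 Instructions as linear operators

On continuous $1$-periodic functions, define

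$$
D_Mu(\xi)=u(M\xi),\qquad
Q_pu(\xi)=\frac1p\sum_{l=0}^{p-1}u\left(\frac{\xi+l}p\right),\qquad
E_pu(\xi)=\frac1p\sum_{l=0}^{p-1}u\left(\xi+\frac lp\right).
$$

These operators preserve constants and increase neither the supremum norm nor the oscillation. The $E_p=D_pQ_p$ are commuting projections, and they commute with translations.

Define a linear operator $\mathcal G$ on vectors $\mathbf u=\sum_{i=1}^Nu_i\mathbf e_i$ of such functions by

$$
\mathcal G(u\mathbf e_i)=
\begin{cases}
(D_pu)\mathbf e_j,& i\text{ carries an increment},\\
(Q_pu)\mathbf e_j+(u-E_pu)\mathbf e_{j'},& i\text{ carries a test},\\
0,&i=N.
\end{cases}
$$

With ${\rm osc}\,\mathbf u=\sum_i{\rm osc}\,u_i$, we have ${\rm osc}\,\mathcal G\mathbf u\le3\,{\rm osc}\,\mathbf u$.

**Lemma 4.1 (Exact simulation).** *If $E_p\psi=0$ for all $p\in\mathbb P$, then $\mathcal G^k((D_{2^n}\psi)\mathbf e_1)$ equals $(D_{M_k}\psi)\mathbf e_{i_k}$ for $k\le\tau(n)$, and is zero for $k>\tau(n)$.*

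*Proof.* Clearly $D_pD_M\psi=D_{pM}\psi$. If $p\mid M$, then $Q_pD_M\psi=D_{M/p}\psi$ and $E_pD_M\psi=D_M\psi$. If $p\nmid M$, multiplication by $M$ permutes the residues modulo $p$. Then $Q_pD_M\psi(\xi)=(E_p\psi)(M\xi/p)=0$, and so $E_pD_M\psi=0$. Induction on $k$ finishes the proof. ∎

### 4.2 A finite system that detects halting

For continuous $1$-periodic functions $u_0,\dots,u_{N+1}$ and $x\in[0,1]$, consider the following expressions in $\xi$, each on its own interval. Here $\mathbf u=(u_1,\dots,u_N)$.

| | Expression | Interval |
|---|---|---|
| (S1) | $u_0(\xi+x/2)+u_0(\xi)$ | $[0,1]$ |
| (S2) | $E_pu_0(\xi)$, for $p\in\mathbb P\setminus\{2\}$ | $[0,1]$ |
| (S3) | each component of $(\mathbf u-\lambda\mathcal G\mathbf u-u_0\mathbf e_1)(\xi)$ | $[0,1]$ |
| (S4) | $u_N(\xi)$ | $[0,1]$ |
| (S5) | $u_{N+1}(\xi)-\xi$ | $[5\kappa,6\kappa]$ |
| (S6) | $16u_{N+1}(\xi/2)-u_{N+1}(\xi)$ | $[0,6\kappa]$ |
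| (S7) | $u_0(\xi)-u_{N+1}(\xi)$ | $[5\kappa x,6\kappa x]$ |

The system requires every expression to be constant on its interval. Rows (S1) and (S2) load the input, (S3) runs the machine, and (S4) forbids halting. The last three rows prevent $u_0$ from being constant.

Let ${\rm err}_x(u)$ be the largest oscillation of an expression on its interval. It is unchanged when constants are added to the $u_i$.

**Proposition 4.2 (Two-sided error estimate).** *Let $x=2^{-n}$ and $\tau=\tau(n)$.*

1. *There are even $1$-periodic functions with $\|u_i\|_{C^3}\le C$ and ${\rm err}_x(u)\le C\,16^{-n}\lambda^\tau$.*
2. *All continuous $1$-periodic functions satisfy ${\rm err}_x(u)\ge C^{-1}32^{-n}\lambda^\tau$.*

*Proof of part 1.* Choose an even smooth function $\chi$, supported in $4\kappa<|\xi|<7\kappa$, with $\chi(\xi)=\xi$ on $[5\kappa,6\kappa]$. Let $\chi^{\rm per}$ be its $1$-periodization, and put

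$$
\psi=\prod_{p\in\mathbb P}\frac{{\rm Id}-E_p}{1-1/p}\ \chi^{\rm per}.
$$

Then $\psi$ is even and $E_p\psi=0$ for all $p\in\mathbb P$. The operator in this formula is a combination of translations by multiples of $1/\bar p$. The trivial translation has coefficient $1$, because $\sum_pl_p/p\in\mathbb Z$ with $0\le l_p<p$ forces all $l_p=0$. Since $7\kappa=1/(2\bar p)$, it follows that $\psi=\chi$ on $[-7\kappa,7\kappa]$.

Define

$$
u_0=16^{-n}D_{2^n}\psi,\qquad
\mathbf u=\sum_{k\ge0}\lambda^k\mathcal G^k(u_0\mathbf e_1),\qquad
u_{N+1}(\xi)=\sum_{j\ge0}16^{-j}\chi(2^j\xi)\quad(|\xi|\le\tfrac12),
$$

and extend the last function periodically. By Lemma 4.1 and $M_k\le2^n\bar p^{\,k}$, the $k$th term of $\mathbf u$ has $C^3$ norm at most $C2^{-k}$. The $j$th term of $u_{N+1}$ has $C^3$ norm at most $C2^{-j}$ and vanishes near $\pm1/2$. All the functions are therefore even and uniformly bounded in $C^3$.

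Expressions (S1)–(S3) vanish by construction. The terms of $u_{N+1}$ have disjoint supports, so (S5) and (S7) vanish. Expression (S6) equals $16\chi(\xi/2)$, which is zero on $[0,6\kappa]$. Finally, $u_N=16^{-n}\lambda^\tau D_{M_\tau}\psi$ if $\tau<\infty$, and $u_N=0$ otherwise.

*Proof of part 2.* We may assume that $\tau<\infty$ and that $u_0$ has mean zero. Put $\eta={\rm err}_x(u)$. Expressions (S1) and (S2) then have mean zero, so their supremum norms are at most $\eta$. Set

$$
u^\circ(\xi)=2^{-n-1}\sum_{j=0}^{2^{n+1}-1}(-1)^ju_0(\xi+jx/2),\qquad
u^*=\prod_{p\in\mathbb P\setminus\{2\}}({\rm Id}-E_p)\,u^\circ .
$$

By (S1), the $j$th summand is within $j\eta$ of $u_0$, so $\|u^\circ-u_0\|_\infty\le2^n\eta$. Together with (S2), this gives $\|u^*-u_0\|_\infty\le C2^n\eta$.

We have $u^*(\xi+x/2)=-u^*(\xi)$. Hence $u^*=D_{2^n}\psi$ for a continuous $1$-periodic $\psi$ with $E_2\psi=0$. For odd $p\in\mathbb P$, we also have $D_{2^n}E_p\psi=E_pu^*=0$. Lemma 4.1 therefore applies to

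$$
\mathbf u^*=\sum_{k=0}^{\tau}\lambda^k\mathcal G^k(u^*\mathbf e_1).
$$

It shows that $\mathbf u^*-\lambda\mathcal G\mathbf u^*=u^*\mathbf e_1$ and that the $N$th component of $\mathbf u^*$ has oscillation $\lambda^\tau{\rm osc}\,u^*$. Subtracting this equation from (S3) gives

$$
(1-3\lambda)\,{\rm osc}(\mathbf u-\mathbf u^*)\le N\eta+{\rm osc}(u_0-u^*)\le C2^n\eta .
$$

By (S4), $\lambda^\tau{\rm osc}\,u^*\le C2^n\eta$. Consequently,

$$
{\rm osc}\,u_0\le C2^n\lambda^{-\tau}\eta .
\tag{5}
$$

For a bound in the other direction, put $d_j=u_{N+1}(6\kappa2^{-j})-u_{N+1}(5\kappa2^{-j})$. Rows (S5) and (S6) give $|d_0-\kappa|\le\eta$ and $|16d_{j+1}-d_j|\le\eta$. By induction, $|d_j-16^{-j}\kappa|\le\eta$. Row (S7) now gives ${\rm osc}\,u_0\ge16^{-n}\kappa-2\eta$. Comparison with (5) proves the claim. ∎

### 4.3 Reduction to one equation

We store the unknown functions on separate intervals and traverse the expressions one after another.

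**Proposition 4.3 (A single averaging equation).** *There are positive integers $m,R$, finitely many rationals $\gamma_j$ with $\sum_j|\gamma_j|\le1/2$, and piecewise affine functions*

$$
\alpha_j:[0,1]\times[0,m]\to[0,R-1],\qquad b:[0,m]\to\mathbb R
$$

*with the following property. Put $L=R+\sum_j\gamma_j$ and*

$$
\mathcal A_xw(z)=\frac1L\left(\int_0^Rw+\sum_j\gamma_j\int_{\alpha_j(x,z)}^{\alpha_j(x,z)+1}w\right).
$$

*For $x=2^{-n}$, and with a constant $C_0$ independent of $n$:*

1. *some $w$ with $\|w\|_{C^2(\mathbb R)}\le C_0$ satisfies $\|\mathcal A_xw-b\|_\infty\le C\,16^{-n}\lambda^{\tau(n)}$;*
2. *every continuous $w$ on $[0,R]$ satisfies $\|\mathcal A_xw-b\|_\infty\ge C^{-1}32^{-n}\lambda^{\tau(n)}$.*

*Proof.* Take $R=2N+4$. Given $w$, define

$$
U(a)=\int_a^{a+1}w,\qquad u_i(\xi)=U(2i+\langle\xi\rangle),\quad 0\le i\le N+1.
\tag{6}
$$

List the scalar expressions (S1)–(S7) as $F_1,\dots,F_m$, with intervals $[l_k(x),r_k(x)]\subseteq[0,1]$. The piecewise affine function

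$$
\xi_k(x,z)=\min\{\max\{z-k+1,\,l_k(x)\},\,r_k(x)\}
$$

traverses the $k$th interval as $z$ traverses $[k-1,k]$. It is constant in $z$ before and after.

After substitution of (6), the sum $\sum_kF_k(\xi_k(x,z))$ has the form $\sum_j\gamma_j'U(\alpha_j(x,z))-b_0(z)$. The $\gamma_j'$ are rational, the $\alpha_j$ are as required, and $b_0$ is the function $\xi_k$ belonging to (S5). Choose a rational $\epsilon_0>0$ with $\epsilon_0\sum_j|\gamma_j'|\le1/2$. Set $\gamma_j=\epsilon_0\gamma_j'$ and $b=\epsilon_0b_0/L$. Then

$$
\mathcal A_xw(z)-b(z)=\frac1L\int_0^Rw+\frac{\epsilon_0}L\sum_{k=1}^mF_k(\xi_k(x,z)).
$$

Only the $k$th summand varies on $[k-1,k]$. Therefore

$$
\frac{\epsilon_0}L\,{\rm err}_x(u)\le{\rm osc}(\mathcal A_xw-b)\le\frac{m\epsilon_0}L\,{\rm err}_x(u).
\tag{7}
$$

Part 2 follows from Proposition 4.2.

For part 1, take the even functions $u_i$ from that proposition. Let $\sigma_0$ be smooth, supported in $(-1/4,3/4)$, and equal to $1$ on $[0,1/2]$. Put

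$$
w(r)=\sum_{i=0}^{N+1}\sigma_0(r-2i-1)\,u_i'(r).
$$

For $\xi\in[0,1/2]$, we have $U'(2i+\xi)=w(2i+1+\xi)-w(2i+\xi)=u_i'(\xi)$. Thus (6) recovers each $u_i$ up to a constant, and (7) bounds the oscillation of $\mathcal A_xw-b$. Since $\mathcal A_x1=1$, subtracting the bounded constant $(\mathcal A_xw-b)(0)$ from $w$ gives the required supremum bound. ∎

## 5 Construction of the recourse model

We first work on $S_0=[0,L]\times[-1,1]\times[0,Z]$, with coordinates $(s,t,z)$. The integer $Z\ge m+3$ and a rational $\varepsilon\in(0,1]$ are fixed in Section 5.2. Extend $\alpha_j$ and $b$ to $z>m$ by their values at $z=m$.

### 5.1 A piecewise affine function with prescribed averages

Define

$$
Y(x,r,z)=r+\sum_j\gamma_j\min\{(r-\alpha_j(x,z))_+,\,1\}.
$$

As a function of $r$, this is a bijection from $[0,R]$ onto $[0,L]$ with slopes in $[1/2,3/2]$. Let $\rho(x,s,z)$ be its inverse. Inverting on each cell shows that $\rho$ is piecewise affine in all its arguments, with $\partial_s\rho\ge2/3$. The substitution $s=Y(x,r,z)$ gives

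$$
\Pi_1(w\circ\rho)=\mathcal A_xw\qquad\text{for every continuous }w.
\tag{8}
$$

Let $\zeta=(z-m)_+$ and

$$
\Phi=\rho^2+t^2+\zeta^2+\varepsilon\,t\,b(z).
$$

This function is piecewise quadratic. We now make it piecewise affine without changing its first two slice averages.

Consider the twelve functions $\theta_\nu=\rho\pm(t+jb)\pm\zeta$, with independent signs and $j\in\{-1,0,1\}$. Put $c_\nu=1/4$ if $j=0$, and $c_\nu=j\varepsilon/16$ otherwise. Expanding the squares gives $\Phi=\sum_\nu c_\nu\theta_\nu^2$.

Let $B$ be the $1$-periodic function equal to $a^2-a+1/6$ on $[0,1]$. It has mean zero, and $a^2-B(a)$ is piecewise affine on bounded intervals. Set

$$
\Psi=\sum_\nu c_\nu B(\theta_\nu).
$$

Then $\Phi-\Psi$ is piecewise affine in $(x,s,t,z)$. Moreover,

$$
\Pi_1\Psi=0,\qquad\Pi_2\Psi=0,\qquad\int_{m+1}^Z\Psi\,dz=0 .
\tag{9}
$$

The first identity follows from (8), since $\mathcal A_x$ annihilates every $1$-periodic function of mean zero. For the other two, each $\theta_\nu$ has slope $\pm1$ in the integration variable on an interval of integer length.

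Our recourse function will be

$$
v=\Phi-\Psi+K,
\tag{10}
$$

where $K$ is piecewise affine in $(x,s,t,z)$ and **independent of $t$ when $z\le m$**. The region $z\le m$ carries the equation of Section 4. The region $z\ge m$ is used to center the residual in the third direction.

### 5.2 From solutions to convex approximations

**Proposition 5.1 (Convex realization).** *The parameters $\varepsilon,Z,K$ can be chosen so that, for every $x\in[0,1]$:*

1. *each $w$ with $\|w\|_{C^2(\mathbb R)}\le C_0$ yields a function $g\in\mathcal C(S_0)$, with Lipschitz constant at most $C$, such that $\mu_{[3]}(g-v_x)\le C\|\mathcal A_xw-b\|_\infty$;*
2. *all three slice averages of $v_x$ are convex.*

*Proof.* **Step 1: the residual.** Choose a smooth $\sigma(z)\in[0,1]$ equal to $1$ for $z\le m$ and to $0$ for $z\ge m+1$. By rescaling a fixed bump, choose a smooth $\beta(z)$ supported in $[m+2,Z]$, with $\int\beta=1$ and $\|\beta\|_{C^2}=O(1/(Z-m))$. A bar denotes integration over $z\in[0,Z]$. Put

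$$
\Psi_w=\Psi+\varepsilon\sigma t\,(w(\rho)-b),\qquad\varphi=\Psi_w-\beta\,\overline{\Psi_w}.
$$

Then $\Pi_2\varphi=\Pi_3\varphi=0$. By (8) and (9), $\Pi_1\Psi_w=\varepsilon\sigma t(\mathcal A_xw-b)$. Hence $\mu_{[3]}(\varphi)\le C\|\mathcal A_xw-b\|_\infty$. The candidate approximation is $g=v_x+\varphi=G_w+K$, where

$$
G_w=\rho^2+t^2+\zeta^2+\varepsilon t\left[\sigma w(\rho)+(1-\sigma)b\right]-\beta\,\overline{\Psi_w}.
$$

For part 2 we also need

$$
G_*=\rho^2+\tfrac12t^2+\zeta^2-\beta\,\overline\Psi .
$$

**Step 2: a common cell structure.** Choose a finite set $\mathcal H_1$ of rational affine functions of $(x,s,z)$, including $z-m$, such that $\rho,b,\zeta$ are affine on each cell of the resulting arrangement.

There is also a finite set $\mathcal H_2$ of rational affine functions of $(x,s,t)$ on whose cells $\overline\Psi$ and $\overline{\Psi_w}$ are $C^2$, with bounds independent of $x,w,\varepsilon,Z$. To see this, note that by (9) both integrals may be taken over $[0,m+1]$. On this range, refine $\mathcal H_1$ to an arrangement in $(x,s,t,z)$ such that each $\theta_\nu$ stays between consecutive integers on each cell. Include the hyperplanes $z=0$ and $z=m+1$. The integrands have uniformly bounded $C^2$ norms on these cells.

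The hyperplanes that involve $z$ are graphs $z=z_a(x,s,t)$. Let $\mathcal H_2$ consist of the nonzero differences $z_a-z_{a'}$ and the defining functions of the remaining hyperplanes. Over a cell of $\mathcal H_2$, the graphs have a fixed order. Each integral is there a fixed finite sum of integrals of $C^2$ functions between affine limits, which proves the assertion.

**Step 3: convexity on cells.** Fix $x$. On a cell with $z\le m$, we have

$$
G_w=\rho^2+t^2+\varepsilon t\,w(\rho).
$$

For small $\varepsilon$, depending only on $C_0$, this is a convex function of $(\rho,t)$, and $\rho$ is affine. The function $G_*=\rho^2+t^2/2$ is also convex there.

On a cell with $z\ge m$, the function $\rho$ is independent of $z$. The Hessian of $\rho^2+t^2/2+\zeta^2$ is therefore at least $\frac89{\rm Id}$. The terms containing the factors $\varepsilon$ and $\beta$ contribute Hessians of norm $O(\varepsilon)+O(1/(Z-m))$. Fix $\varepsilon$ small and $Z$ large. Then $G_w$ and $G_*$ have positive semidefinite Hessians on all cells, and their gradients are bounded uniformly in $x$ and $w$.

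**Step 4: convexity across cells.** For integers $\Gamma_1,\Gamma_2>0$, define the convex functions

$$
K_1=\Gamma_1\sum_{\ell\in\mathcal H_1}|\ell|,\qquad
K_2=\Big(\Gamma_1\sum_{\ell\in\mathcal H_2}|\ell|+\Gamma_2(z-m-1)\Big)_+ .
$$

Take $\Gamma_1$ large enough for Lemma A.1. One value works for all $x$: the $\omega$-gradients of the functions $\ell$ do not depend on $x$, and those with zero $\omega$-gradient only contribute constants. Then take $\Gamma_2$ so large that $K_2=0$ for $z\le m$.

Let $G$ be $G_w$ or $G_*$. On $z\le m+2$ we have $\beta=0$, so Lemma A.1 with $\mathcal H_1$ shows that $G+K_1$ is convex. On $z\ge m+1$ the positive part in $K_2$ may be dropped, and the lemma applies with $\mathcal H_1\cup\mathcal H_2$. The two regions overlap and convexity is a local property. Hence $G+K_1+K_2$ is convex on $S_0$.

**Step 5: the slice averages.** Let

$$
K_3=\Gamma_3\Big(\Big|\frac sL-\frac zZ\Big|+\sum_a|z-a|\Big),\qquad K=K_1+K_2+K_3,
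$$

where $a$ runs over the breakpoints of $b$ and $\Gamma_3$ is a positive integer. This $K$ is independent of $t$ for $z\le m$. Since $K_3$ is convex, Steps 1 and 4 prove part 1.

By (9), all three averages of $\Psi-\beta\overline\Psi$ vanish. Thus $v_x$ has the same slice averages as

$$
(G_*+K_1+K_2)+F,\qquad F=\tfrac12t^2+\varepsilon tb+K_3 .
$$

The first summand is convex, and so are $\Pi_2F$ and $\Pi_3F$. Between breakpoints of $b$, the Hessian of $\Pi_1F$ in $(t,z)$ is

$$
\begin{pmatrix}1&\varepsilon b'\\ \varepsilon b'&2\Gamma_3/Z^2\end{pmatrix}.
$$

At a breakpoint $a$, its $z$-derivative jumps by $2\Gamma_3+\varepsilon t(b'(a+)-b'(a-))$. For large $\Gamma_3$, the matrices are positive semidefinite and the jumps are nonnegative. So $\Pi_1F$ is convex, which proves part 2. ∎

### 5.3 From convex approximations to solutions

We keep these parameters fixed. The next result applies to every convex approximation.

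**Proposition 5.2 (Extraction of a solution).** *Let $x\in[0,1]$ and $g\in\mathcal C(S_0)$, and suppose that $\mu=\mu_{\{1,2\}}(g-v_x)\le1$. Then some continuous $w$ satisfies $\|\mathcal A_xw-b\|_\infty\le C\sqrt\mu$.*

*Proof.* We work in the region $z\le m$, where $K=K(x,s,z)$. By (9) and (10),

$$
\Pi_2v_x=\rho^2+\tfrac13+K,\qquad
\Pi_1v_x=\Pi_1(\rho^2+K)+t^2+\varepsilon tb .
\tag{11}
$$

For $r\in[0,R]$, consider the path $z\mapsto(Y(x,r,z),z)$, on which $\rho=r$. Both $Y(x,r,z)$ and $K(x,Y(x,r,z),z)$ are piecewise affine in $(x,r,z)$. The path therefore consists of at most $C$ segments on which $K$ is affine, uniformly in $x$ and $r$.

By (11), $\Pi_2v_x$ is affine on each such segment. For its endpoints, the quantity $\Delta$ in Lemma 2.4 is thus at most $4\mu$. Apply that lemma with $A=\|v\|_\infty+1$ and sum along the path up to height $z$. With $J=\Pi_2(tg)$, we obtain

$$
|J(Y(x,r,z),z)-J(Y(x,r,0),0)|\le C\sqrt\mu .
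$$

Define $w(r)=(3/\varepsilon)J(Y(x,r,0),0)$. Then $|J-(\varepsilon/3)\,w\circ\rho|\le C\sqrt\mu$, and (8) gives

$$
\left|\Pi_1J-\tfrac\varepsilon3\mathcal A_xw\right|\le C\sqrt\mu .
$$

On the other hand, $\Pi_1J=\Pi_2(t\,\Pi_1g)$ is within $\mu$ of $\Pi_2(t\,\Pi_1v_x)$. By (11), the latter equals $\varepsilon b/3$. The two estimates prove the claim. ∎

### 5.4 Higher dimensions and proof of the main theorem

Additional coordinates cannot simply be left unused, because the residual must also be centered in them. We let them share the role of $t$.

*Proof of Theorem 3.1.* Work on $S=[0,L]\times[0,1]\times[0,Z]\times[0,1]^{d-3}$, and put $a=\omega_2+\sum_{i\ge4}\omega_i$. On the range of $a$, write $\vartheta=\vartheta_1-\vartheta_2$, where $\vartheta_1,\vartheta_2$ are convex and piecewise affine with breakpoints in $\frac12\mathbb Z$.

Let the integer $\Gamma$ bound the Lipschitz constants of all $v_x$ and of the approximations in Proposition 5.1. Put $K_4=\Gamma(\vartheta_1+\vartheta_2)$. For a function $F$ on $S_0$, define

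$$
\widehat F(\omega)=F(\omega_1,\vartheta(a),\omega_3)+K_4(a).
$$

If $F$ is convex and $\Gamma$-Lipschitz, then $\widehat F$ is convex. Indeed, after extending $F$ to $\mathbb R^3$, the function $F(s,t_1-t_2,z)+\Gamma(t_1+t_2)$ is convex and nondecreasing in $t_1$ and $t_2$. We may therefore substitute $t_j=\vartheta_j(a)$.

*One-direction centering.* For $i\in\{1,3\}$, we have $\Pi_i\widehat{v_x}=\widehat{\Pi_iv_x}$. For every other $i$, we have $\Pi_i\widehat{v_x}=(\Pi_2v_x)(\omega_1,\omega_3)+\Pi_iK_4$. All these functions are Lipschitz and convex by Proposition 5.1. This proves part 1.

*Upper bound.* Let $x=2^{-n}$. Take $w$ from Proposition 4.3 and then $g$ from Proposition 5.1. Since $\widehat g-\widehat{v_x}=(g-v_x)(\omega_1,\vartheta(a),\omega_3)$,

$$
\mu_{[d]}(\widehat g-\widehat{v_x})\le\mu_{[3]}(g-v_x)\le C\,16^{-n}\lambda^{\tau(n)} .
$$

Together with (3), this proves part 2 and the upper bound in part 3.

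*Lower bound.* Let $G\in\mathcal C(S)$ be arbitrary. For $t\in[-1,1]$, put $a_1=(1+t)/4$ and $a_2=(3-t)/4$. Then $\vartheta(a_j)=t$, and $K_4(a_j)$ is affine in $t$. Hence

$$
g(s,t,z)=\frac12\sum_{j=1}^2\big[G(s,a_j,z,0,\dots,0)-K_4(a_j)\big]
$$

belongs to $\mathcal C(S_0)$, and $g-v_x$ is the mean of the two values $(G-\widehat{v_x})(s,a_j,z,0,\dots,0)$. All functions involved are continuous, so their essential supremum bounds also hold on faces of $S$. It follows that

$$
\mu_{\{1,2\}}(G-\widehat{v_x})\ge\mu_{\{1,2\}}(g-v_x)\ge C^{-1}\big(32^{-n}\lambda^{\tau(n)}\big)^2,
$$

where the last inequality uses Propositions 5.2 and 4.3. By (3) and $n+\tau(n)\ge1$, this gives the lower bound in part 3.

Finally, rescale $S$ to the unit cube. The function $(x,\omega)\mapsto\widehat{v_x}(\omega)$ is piecewise affine, so it is the value function of a model by Lemma A.2. ∎

## 6 Conclusion

For models (1), convexity of slice averages decides exact centering in one direction and in the plane. In every other case no algorithm decides it, even when each direction can be centered separately. For continuous value functions, the least attainable slice-mean error can be computed to any positive tolerance, but no computable tolerance separates zero from nonzero defects. Whether the same obstruction occurs in models with exactly one row per random coordinate remains open.

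## Appendix A. Convexification and mixed-integer representation

The following two facts are standard. We include proofs because the uniformity of the constants is used above.

**Lemma A.1 (Convexification across cells).** *Let $\mathcal H$ be a finite set of nonconstant affine functions on a box. Let $G$ be continuous. Suppose that on each closed cell, $G$ is the restriction of a $C^2$ function, has positive semidefinite Hessian, and satisfies $|\nabla G|\le A$. If $\Gamma|\nabla\ell|\ge A$ for all $\ell\in\mathcal H$, then $G+\Gamma\sum_{\ell\in\mathcal H}|\ell|$ is convex.*

*Proof.* By continuity, the tangential derivatives of $G$ agree on the two sides of a facet in $\{\ell=0\}$. In the direction of increasing $\ell$, the gradient of $G$ therefore jumps by $\gamma\nabla\ell$, where $|\gamma|\,|\nabla\ell|\le2A$. The gradient of $\Gamma|\ell|$ jumps by $2\Gamma\nabla\ell$, so the total jump is a nonnegative multiple of $\nabla\ell$.

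The function thus has nondecreasing derivative along every segment that meets the hyperplanes transversally and only in relative interiors of facets. Such segments are dense, and convexity follows by continuity. ∎

**Lemma A.2 (Representation as recourse).** *Every piecewise affine function $v(x,\omega)$ on a rational box is the value function of a model (1).*

*Proof.* By Lemma A.1, $v$ is a difference of convex piecewise affine functions. Hence

$$
v=\max_i\ell_i-\max_j\ell_j'=\min_j\max_i(\ell_i-\ell_j')
$$

for rational affine functions $\ell_i,\ell_j'$ of $(x,\omega)$. Let the integer $\Gamma$ exceed $2\max_{i,j}\|\ell_i-\ell_j'\|_\infty$. Minimize $y^+-y^-$ over $y^\pm\ge0$ and binary $y_j$, subject to

$$
y^+-y^-+\Gamma(1-y_j)\ge\ell_i-\ell_j'\quad\text{for all }i,j,\qquad\sum_jy_j\ge1 .
$$

Each index $j$ with $y_j=1$ forces an objective value of at least $\max_i(\ell_i-\ell_j')\ge v$. Selecting only a minimizing index attains $v$. ∎

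## Appendix B. What can be computed

For a model (1) and rational $x$, elimination of the recourse variables gives a computable finite partition of $S$ into rational polyhedral sets on which $v_x$ is affine.

**Proposition B.1 (One direction).** *Centerability of $v_x$ on $\{i\}$ is decidable.*

*Proof.* Integrating the affine pieces gives an explicit representative $F$ of $\Pi_iv_x$. It is a rational quadratic polynomial on each open cell of a rational hyperplane arrangement in $S$. Let $\Omega$ be the union of these cells. The function $F$ agrees on $\Omega$ with a member of $\mathcal C(S)$ if and only if

$$
\exists\Gamma\ \ \forall\omega\in\Omega\ \ \exists\pi\ \ \forall\omega'\in\Omega:\qquad|\pi|\le\Gamma,\quad F(\omega')\ge F(\omega)+\pi^\top(\omega'-\omega).
$$

Necessity follows by taking subgradients, and sufficiency by taking the supremum of these affine minorants. This is a first-order sentence over the reals with rational coefficients, and such sentences are decidable [10]. ∎

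**Proposition B.2 (Approximation and positive defects).** *Let $|I|\ge2$. Given a piecewise affine $v$ on a rational box, the number*

$$
\mu_*=\inf_{g\in\mathcal C(S)}\mu_I(g-v)
$$

*can be computed to any prescribed positive accuracy. Consequently, there is an algorithm that terminates exactly when $\delta_I(v)>0$.*

*Proof.* Rescale so that $S=[-1,1]^d$, $|v|\le1$ and $v$ is $1$-Lipschitz. In this proof, constants $C$ are computable from $d$. Since $g=0$ is available, it suffices to consider $g$ with $\mu=\mu_I(g-v)\le1$. Lemma 2.3 on two-dimensional slices, followed by Jensen's inequality on an interval centered at $\omega_i$, gives

$$
|g(\omega)|\le\frac{46}{1-|\omega_i|}\qquad\text{for every }i\in I.
\tag{12}
$$

Fix $\eta\in(0,1/2)$. By (12), subgradients of $g$ have norm at most $C$ at the origin and at most $C\eta^{-4}$ on $(1-\eta^2)S$. Let $g_\eta$ be the supremum of the supporting affine functions at points of $(1-\eta^2)S$. It is $C\eta^{-4}$-Lipschitz, equals $g$ on that smaller box, and satisfies $-C\le g_\eta\le g$ on $S$.

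Let $i\in I$ and $\omega\in(1-\eta)S$. On the line through $\omega$ in direction $i$, the two functions differ on a fraction at most $\eta^2$. Their difference there is at most $C/\eta$, by (12) for another index in $I$. Thus $0\le\Pi_i(g-g_\eta)\le C\eta$ on $(1-\eta)S$.

The function $\Pi_ig_\eta$ is convex and bounded by $C$ in absolute value. For every $\omega\in S$, it follows that

$$
\Pi_ig_\eta(\omega)\ge\Pi_ig_\eta((1-\eta)\omega)-C\eta\ge\Pi_iv(\omega)-\mu-C\eta .
$$

Also $\Pi_ig_\eta\le\Pi_ig\le\Pi_iv+\mu$. Hence $\mu_I(g_\eta-v)\le\mu+C\eta$.

Rounding the coefficients of the supporting functions places $g_\eta$ within $\eta$ of a member of a finite list of rational max-affine functions. This list is computable from $d$ and $\eta$. Evaluating $\mu_I(\cdot-v)$ on the list by quadrature determines $\mu_*$ to within $C\eta$. The last assertion follows from (3) by letting $\eta$ decrease to zero. ∎
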